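# INDUCTIVE INFERENCE FROM POSITIVE DATA WITH INFINITELY MANY NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

### Abstract

Shinohara asked whether the number of arbitrarily chosen negative data added to a positive presentation yields a hierarchy of inference powers. For finite numbers it is known not to. This paper treats infinite amounts, always for languages with enough non-members to supply them. For every $k\ge0$ we construct a class of context-free languages which is inferable when $k+1$ negative data are given at each of infinitely many lengths, but not when only $k$ are. Such a class can be neither an indexed family nor a class of regular languages. In contrast, no computable number of negative data guaranteed at *every* length adds power for any class of recursively enumerable languages. Relative to all sufficiently strong oracles, a monotone Borel guarantee adds power exactly when it is not $F_\sigma$.

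## 1. Preliminaries

We first extend the model of Gold [4] and Angluin [1] so that an amount of negative data can be prescribed.

Let $\Sigma$ be a finite ordered alphabet with at least two letters, the first two being $a$ and $b$. List $\Sigma^*$ as $w_0,w_1,\dots$ by length and then lexicographically, and put $L^c=\Sigma^*-L$. A set $X\subseteq\Sigma^*$ is identified with its characteristic sequence, whose first $t$ bits are written $X|t$. A finite binary word $\tau$ also stands for the set $\{w_i\mid\tau(i)=1\}$. Let $W_0,W_1,\dots$ be a standard numbering of the recursively enumerable (r.e.) languages, and let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps.

**DEFINITION 1.** A *data sequence* $s$ is a finite or infinite sequence of positive data $(w,+)$, negative data $(w,-)$ and pauses. The sets of strings occurring positively and negatively are $s^+$ and $s^-$, and $s[t]$ consists of the first $t$ terms. The sequence is *consistent with* $L$ if $s^+\subseteq L$ and $s^-\subseteq L^c$. It is a *complete presentation* of $L$ if both inclusions are equalities.

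**DEFINITION 2.** A *quota* is a nonempty family $Q$ of subsets of $\Sigma^*$ closed under supersets. A *$Q$-presentation* of $L$ is an infinite data sequence $s$ with
$$s^+=L,\qquad s^-\subseteq L^c,\qquad s^-\in Q .$$
The language $L$ *admits* $Q$ if it has a $Q$-presentation, that is, if $L^c\in Q$. A class admits $Q$ if all its members do.

Thus a quota says how much negative data is enough, and an adversary chooses the data. Our main examples are
$$I(f)=\{N\mid \ |N\cap\Sigma^n|\ge f(n)\text{ for infinitely many }n\}.$$
We write $I(k)$ when $f$ is the constant $k$. The quota $I(0)$ asks for nothing, and $I(1)$ asks for infinitely many negative data.

**DEFINITION 3.** A *machine* $M$ is a total computable map from finite data sequences to indexes. A class $\mathcal L$ is *$Q$-inferable* if there is an $M$ such that, for every $L\in\mathcal L$ and every $Q$-presentation $s$ of $L$, the sequence $M(s[t])$ converges to an $h$ with $W_h=L$. If we require only $W_{M(s[t])}=L$ for all large $t$, the class is *behaviorally $Q$-inferable*.

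Inferability from positive data is the same as $I(0)$-inferability, since negative data can be replaced by pauses. Totality is no restriction: on input $\sigma$, run an arbitrary procedure for $|\sigma|$ steps and return its latest output, or $0$ if there is none. This also gives an effective list $M_0,M_1,\dots$ of machines which suffices for both criteria.

**DEFINITION 4.** A quota $P$ *improves on* a quota $Q$ if some class of r.e. languages admitting both is $P$-inferable but not $Q$-inferable.

An *indexed family* is a sequence of uniformly recursive languages. Shinohara [11] proved that if every string belongs to only finitely many languages of an indexed family, then the family of complements is inferable from positive data. These families of complements were his candidates for showing that one negative datum helps. He left open whether it ever does, and whether more negative data give a hierarchy. He later settled the finite case.

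**THEOREM 1.** [12] (see also [7]) *For each $k$, the quota $\{N\mid |N|\ge k\}$ does not improve on $I(0)$.*

Gains from negative information are known in other models. In those of Motoki [10] and of Baliga, Case and Jain [2], the negative data must include a set selected for the target language. In that of Jain and Kinber [6], they are counterexamples to the machine's conjectures. Jain and Sharma [8] obtain density hierarchies when the machine is given a program describing part of the target or of its complement. A quota supplies only data, and it depends on neither the target nor the machine.

We shall use the locking sequences of Blum and Blum.

**LEMMA 2.** [3] *If $M$ infers $L$ from every complete presentation, there is a finite $\sigma$ consistent with $L$ such that $M(\sigma\rho)=M(\sigma)$ for all finite $\rho$ consistent with $L$. For behavioral inference the same holds with the conclusion $W_{M(\sigma\rho)}=L$.*

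**PROOF.** Otherwise, alternately append an offending $\rho$ and the correct label of the next string $w_i$. This gives a complete presentation on which $M$ fails. $\square$

If $L$ admits $Q$, every complete presentation of $L$ is a $Q$-presentation. So the lemma applies to $Q$-inference.

## 2. A Hierarchy of Negative Data

Does Theorem 1 remain true for infinitely many negative data? The following lemma produces counterexamples. Its second half adapts Gold's argument about an infinite language and its finite subsets [4].

**LEMMA 3.** *Let $P,Q$ be quotas and $S_0,S_1,\dots$ an indexed family. Let $\tau_0,\tau_1,\dots$ be a computable sequence of binary words, none a prefix of another, with $\tau_e$ a prefix of $S_e$. Assume that, for every $e$,*

1) *$S_e$ admits $Q$,*
2) *$S_e$ admits $P$ if and only if $W_e$ is infinite, and*
3) *every finite subset of $S_e$ admits $P$.*

*Then the class*
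$$\mathcal L=\{S_e\mid W_e\text{ infinite}\}\ \cup\ \{D\mid D\text{ finite},\ \tau_e\subseteq D\subseteq S_e\text{ for some }e\text{ with }W_e\text{ finite}\}$$
*admits $P$ and $Q$, and it is $P$-inferable but not $Q$-inferable.*

**PROOF.** A subset of a language admitting a quota also admits it. Hence 1)–3) show that $\mathcal L$ admits both quotas.

On input $\sigma$, look for $e\le|\sigma|$ such that $\tau_e$ is a prefix of the characteristic sequence of $\sigma^+$. If there is one and $\sigma^-\cap S_e=\emptyset$, output a fixed index of $S_e$. Otherwise output a fixed index of the finite set $\sigma^+$.

Let $s$ be a $P$-presentation of $L\in\mathcal L$. The machine eventually finds, and keeps, the unique $e$ such that $\tau_e$ is a prefix of $L$. If $W_e$ is infinite, then $L=S_e$ and the machine converges correctly. If $W_e$ is finite, then $s^-\in P$ and $S_e^c\notin P$, so $s^-\not\subseteq S_e^c$. Some negative datum therefore lies in $S_e$, and the machine converges to an index of the finite set $L$.

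Now assume that $M$ $Q$-infers $\mathcal L$. Let $E$ be the set of all $e$ for which some $\sigma$ consistent with $S_e$ satisfies $M(\sigma\rho)=M(\sigma)$ for every $\rho$ consistent with $S_e$. Consistency with $S_e$ is decidable, so $E$ is a $\Sigma^0_2$ set. By Lemma 2, $e\in E$ whenever $W_e$ is infinite.

Suppose that $W_e$ is finite and that $\sigma$ witnesses $e\in E$. By 2) and 3), $S_e$ is infinite. So there are two different finite sets $D$ with $\tau_e\cup\sigma^+\subseteq D\subseteq S_e$, and both belong to $\mathcal L$. By 1), each has a $Q$-presentation which begins with $\sigma$ and has negative part $S_e^c$. Both presentations are consistent with $S_e$, so $M$ converges to $M(\sigma)$ on both. This is impossible.

Hence $E=\{e\mid W_e\text{ is infinite}\}$. This set is $\Pi^0_2$-complete and so is not $\Sigma^0_2$, a contradiction. $\square$

In the concrete applications the first string of $S_e$ is $a^e$. We then take for $\tau_e$ the prefix $0\cdots01$ of $S_e$. We also put
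$$R_k=\{a^iba^j\mid 0\le i<k,\ j\ge0\}.$$
This regular set is disjoint from $a^*$ and has $\min(k,n)$ strings of length $n$.

**THEOREM 4.** *For every $k\ge0$ there is a class of context-free languages which admits all of $I(0),I(1),\dots$ and is $I(k+1)$-inferable but not $I(k)$-inferable. In particular, infinitely many arbitrary negative data add power to inference from positive data.*

**PROOF.** The complement of the set of accepting computations of a Turing machine is effectively context-free [5, Section 8.6]. Apply this to a deterministic machine accepting $W_e$, and encode the computations over $\Sigma$ by a block code. We obtain a set $V_e$, infinite exactly when $W_e$ is, together with a context-free grammar for $V_e^c$. Let
$$V'_e=\{c_1d_1\cdots c_md_m\mid c_1\cdots c_m\in V_e,\ \ c_i,d_i\in\Sigma\}.$$
Its complement consists of the strings of odd length and the image of $V_e^c$ under the substitution $c\mapsto c\Sigma$. It is therefore effectively context-free. By the closure of context-free languages under union, concatenation and intersection with regular sets, so is
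$$S_e=\bigl(\Sigma^{<e}\ \cup\ a^{e+1}R_k\ \cup\ b^{e+1}V'_e\bigr)^c .$$
Thus the $S_e$ form an indexed family, and the first string of $S_e$ is $a^e$.

If $W_e$ is finite, $S_e^c$ has exactly $k$ strings of each large length. So $S_e$ admits $I(k)$ but not $I(k+1)$. If $W_e$ is infinite, $S_e^c$ has at least $2^m$ strings of length $e+1+2m$ for infinitely many $m$, so $S_e$ admits every $I(j)$. Finite languages are context-free and admit every $I(j)$. Apply Lemma 3. $\square$

For growing numbers of negative data there is an exact criterion.

**THEOREM 5.** *Let $f,g$ be computable, with $1\le f(n)\le|\Sigma|^n$ and $0\le g(n)\le|\Sigma|^n$ for all $n$. Then $I(f)$ improves on $I(g)$ if and only if $f(n)>g(n)$ for infinitely many $n$.*

**PROOF.** If $f(n)\le g(n)$ for all large $n$, every $I(g)$-presentation is an $I(f)$-presentation, and there is no improvement.

Otherwise let $S_e$ contain no string shorter than $e$ and all strings of length $e$. At a length $n>e$, let it omit all strings if $W_{e,n}\ne W_{e,n-1}$, and exactly the first $f(n)-1$ strings if not.

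When $W_e$ is infinite, $S_e$ admits both quotas. When $W_e$ is finite, $S_e$ omits exactly $f(n)-1$ strings of each large length $n$, so it admits $I(g)$ but not $I(f)$. Finite languages admit $I(f)$. Apply Lemma 3. $\square$

The proof of Lemma 3 relies on convergence to a single index. One may ask whether the hierarchy disappears when this requirement is dropped. A different construction shows that it does not.

**THEOREM 6.** *For every $k\ge0$ there is a class of recursive languages which admits all of $I(0),I(1),\dots$ and is $I(k+1)$-inferable but not even behaviorally $I(k)$-inferable.*

**PROOF.** For each $e$ we construct in stages a language $L_e$ on which $M_e$ fails. A stage starts with a number $m$, a set $D\subseteq\Sigma^{<m}$, and a finite data sequence $\sigma$ with $\sigma^+=D$ and $\sigma^-=\Sigma^{<m}-D$. Initially $m=e+1$ and $D=\{a^e\}$.

At such a stage put $B=D\cup a^ma^*$. Effectively extend $\sigma$ to an infinite data sequence $s$ with
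$$s^+=B,\qquad s^-=\sigma^-\cup(R_k-\Sigma^{<m}).$$
This is an $I(k)$-presentation of $B$. For $u=m+1,m+2,\dots$ in turn, test whether there are $t$ and $x$ such that

1) $|\sigma|<t\le u$, and all strings in $s[t]$ are shorter than $u$, and
2) $m\le x<u$ and $a^x\in W_{M_e(s[t]),u}-s[t]^+$.

Each test is decidable. At the first success, choose the least such pair $(t,x)$ and end the stage. The next stage starts with
$$m'=u+1,\qquad D'=D\cup\{w\mid m\le|w|<u,\ w\notin R_k,\ w\ne a^x\}.$$
The sequence $s[t]$ is consistent with $D'$. Let $\sigma'$ be $s[t]$ followed by the labels, according to $D'$, of all strings shorter than $m'$.

Let $A_e$ be the union of the sets $D$. An r.e. index of $A_e$ is computable from $e$. Put $L_e=A_e$ if every stage ends, and otherwise let $L_e$ be the set $B$ of the last stage. In both cases $L_e$ is recursive and its shortest string is $a^e$. In the first case it omits all strings of infinitely many lengths. In the second it has just one string of each large length. Hence it admits every $I(j)$.

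We show that $M_e$ fails on $L_e$. If every stage ends, the sequences $\sigma$ build a complete presentation of $A_e$. On it, infinitely many conjectures contain a string $a^x\notin A_e$. If a stage does not end, then for every $t>|\sigma|$ the language $W_{M_e(s[t])}$ contains only finitely many strings of $a^*$, and so it differs from $B$.

Finally we describe a machine which $I(k+1)$-infers $\{L_e\mid e\ge0\}$. At time $r$, let $e$ be the length of the shortest positive datum seen, or $0$ if there is none. Carry out all tests with $u\le r$ in the construction for $e$, and let $m,B$ belong to the stage then in progress. If a negative datum
$$w\notin R_k\cup a^*,\qquad m\le|w|\le r$$
has appeared, output a fixed index of $B$. Otherwise output the index of $A_e$.

The value of $e$ is eventually correct. If every stage ends, the stage in progress ends with some $u>r$, and it puts every such $w$ into $A_e$. So no such negative datum appears, and the machine keeps the index of $A_e$. If there is a last stage, the presentation contains $k+1$ negative data of some common length at least $m$. None is in $a^*$, and at most $k$ are in $R_k$. The machine therefore converges to the index of $B$. $\square$

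## 3. Negative Data Which Add No Power

The classes in Theorem 4 are subclasses of indexed families. Can they be indexed families themselves, as is assumed throughout [11], or consist of regular languages? Both answers are negative. The proof searches for a locking sequence, an idea which goes back to Angluin's characterization [1].

**THEOREM 7.** *Let $\mathcal L$ admit $P$ and be $P$-inferable. Then $\mathcal L$ is inferable from positive data in each of the following cases:*

1) *$\mathcal L$ is an indexed family, and $P$ is any quota;*
2) *$\mathcal L$ is any class of regular languages, and $P=I(k)$ for a constant $k$.*

**PROOF.** In both cases $\mathcal L$ is contained in an indexed family $S_0,S_1,\dots$ which admits $P$. This is immediate in case 1). In case 2) it suffices to decide whether the language of a given deterministic finite automaton admits $I(k)$, and we may assume $k\ge1$. The number of rejected strings of length $n$, truncated at $k$, is determined by the $n$th power of the transition matrix with entries truncated at $k$. These powers are effectively ultimately periodic, which gives the decision.

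Let $M$ $P$-infer $\mathcal L$, and let the positive data of $L\in\mathcal L$ be given. Call a pair $(e,\sigma)$ *good* if $\sigma$ is consistent with $S_e$,
$$\sigma^+\subseteq L\subseteq S_e,$$
and $M(\sigma\rho)=M(\sigma)$ for all $\rho$ consistent with $S_e$. A good pair exists by Lemma 2. The condition $\sigma^+\subseteq L$ is confirmed in finite time if true, and each other condition is refuted in finite time if false. So we can find the first good pair in the limit, and we output $M(\sigma)$.

For a good pair, extend $\sigma$ to a sequence with positive part $L$ and negative part $S_e^c$. This is a $P$-presentation of $L$ consistent with $S_e$. Hence $M$ converges on it to $M(\sigma)$, and $W_{M(\sigma)}=L$. $\square$

In case 1), taking the $S_e$ to be $\mathcal L$ itself, we also have $W_{M(\sigma)}=S_e$. The machine may then output the index $e$ of the given family, as [11] requires.

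We next ask which quotas add nothing for *any* class. A family $F$ of subsets of $\Sigma^*$ is *effectively $F_\sigma$* if, for some computable predicate $G$,
$$F=\{X\mid\exists j\,\forall t\ G(j,X|t)\}.$$

**THEOREM 8.** *Let $P,Q$ be quotas, and assume that $P\cap Q=F\cap Q$ for an effectively $F_\sigma$ family $F$. Let $\mathcal L$ be any class of r.e. languages admitting both quotas.*

1) *If $\mathcal L$ is $P$-inferable, it is $Q$-inferable.*
2) *If $\mathcal L$ is behaviorally $P$-inferable, it is behaviorally $Q$-inferable.*

**PROOF.** Let $M$ be the given machine and $s$ a $Q$-presentation of $L\in\mathcal L$. We simulate $M$ on a compact family of possible negative parts. Put
$$K_j=\{X\mid s^-\subseteq X\subseteq L^c\text{ and }\forall t\ G(j,X|t)\}.$$
Every member of $K_j$ is in $F\cap Q$, hence in $P$. Since $L^c\in P\cap Q$, some $K_j$ is nonempty.

Let $T_{j,t}$ consist of the binary words $\tau$ of length $t$ such that $G(j,\tau')$ holds for every prefix $\tau'$ of $\tau$, including $\tau$ itself, and such that for $i<t$,
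$$w_i\in s[t]^-\Rightarrow\tau(i)=1,\qquad w_i\in s[t]^+\Rightarrow\tau(i)=0 .$$
This set is computable from $j$ and $s[t]$. The union over $t$ is a tree whose infinite paths are exactly the members of $K_j$. By König's lemma, the least $j\le t$ with $T_{j,t}\ne\emptyset$ exists for large $t$ and converges to the least $j$ with $K_j\neq\emptyset$. Our output at time $t$ will depend only on $j$ and $s[t]$. So we may assume that $j$ has its final value, and we write $K$, $T_t$ and $T=\bigcup_tT_t$.

For a set $X$, define a data sequence $s_X$ as follows, numbering terms from $0$. Term $2i$ is term $i$ of $s$ if that is positive, and a pause otherwise. Term $2i+1$ is $(w_i,-)$ if $w_i\in X$, and a pause otherwise. For $X\in K$ this is a $P$-presentation of $L$. Its first $2t$ terms depend only on $s[t]$ and $\tau=X|t$, and we denote them by $s_\tau$.

We first prove 1). Call a binary word $\pi$ *alive at time* $t\ge|\pi|$ if it has an extension $\tau\in T_t$ such that $M(s_{\tau'})=M(s_\pi)$ for all $\tau'$ between $\pi$ and $\tau$. A word which is not alive at some time $t\ge|\pi|$ is never alive afterwards. Some word is alive forever, because $M$ converges on $s_X$ for $X\in K$.

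At time $t$ output $M(s_\pi)$ for the first alive $\pi$ in length-lexicographic order. These words converge to the first $\pi$ which is alive forever. By König's lemma there is $X\in K$ with $M(s_{X|t})=M(s_\pi)$ for all $t\ge|\pi|$. Hence $M(s_\pi)$ is an index of $L$.

Now we prove 2). Write $H(\sigma)=W_{M(\sigma)}$. We combine two approximations to $L$. For $k\le t$, the first is
$$U_{k,t}=\{w\mid\text{every }\tau\in T_t\text{ has a prefix }\tau'\text{ with }|\tau'|\ge k\text{ and }w\in H(s_{\tau'})\}.$$

(a) *There is $c$ such that $U_{k,t}\subseteq L$ whenever $c\le k\le t$.* Fix $X\in K$, and choose $c$ with $H(s_{X|i})=L$ for all $i\ge c$. Then take $\tau=X|t$ in the definition.

(b) *For each $k$, $L\subseteq U_{k,t}$ for all large $t$.* The words of $T$ which have no prefix $\tau'$ with $|\tau'|\ge k$ and $H(s_{\tau'})=L$ form a tree without infinite paths. This tree is finite.

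For the second approximation, effectively list the finite data sequences as $\sigma_0,\sigma_1,\dots$. Call $\sigma_k$ *plausible at time $t$* if
$$\sigma_k^+\subseteq s[t]^+,\qquad\sigma_k^-\cap s[t]^+=\emptyset,\qquad \tau\cap W_{M(\sigma_k),t}=\emptyset\text{ for some }\tau\in T_t .$$
If it is not plausible, put $V_{k,t}=\emptyset$. If it is, put
$$V_{k,t}=\{w\mid\text{for every }\tau\in T_t,\ \ \tau\cap H(\sigma_k)\ne\emptyset\ \text{ or }\ w\in H(\sigma_ks_\tau)\}.$$

(c) *For each $k$, $V_{k,t}\subseteq L$ for all large $t$.* We may assume that $\sigma_k$ is plausible infinitely often. Then it is consistent with $L$. The words $\tau\in T$ disjoint from $W_{M(\sigma_k),|\tau|}$ form an infinite tree, so some $X\in K$ is disjoint from $H(\sigma_k)$. The sequence $\sigma_ks_X$ is a $P$-presentation of $L$. Taking $\tau=X|t$ gives $V_{k,t}\subseteq H(\sigma_ks_{X|t})=L$ for large $t$.

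(d) *For some $k$, $L\subseteq V_{k,t}$ for all large $t$.* Let $\sigma_k$ be given by the behavioral form of Lemma 2. Then $H(\sigma_k)=L$, and $\sigma_k$ is plausible at all large times. If $\tau\cap L=\emptyset$, then $s_\tau$ is consistent with $L$, and so $H(\sigma_ks_\tau)=L$.

Since $T_t$ is finite, both approximations are r.e. uniformly in $j$, $k$ and $s[t]$. At time $t$ output an index of
$$\bigcup_{k\le t}\,(U_{k,t}\cap V_{k,t}).$$
By (a), the terms with $k\ge c$ are contained in $L$. By (c), so are the finitely many other terms when $t$ is large. By (b) and (d), one term contains $L$ for all large $t$. The conjectures are therefore eventually correct. $\square$

Taking $Q=I(0)$ and $F=P$, we obtain an extension of Theorem 1.

**COROLLARY 9.** *Let $P$ be an effectively $F_\sigma$ quota. Every (behaviorally) $P$-inferable class admitting $P$ is (behaviorally) inferable from positive data.*

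For example, let $f$ be computable with $f(n)\le|\Sigma|^n$. The corollary applies to the quota of at least $f(n)$ negative data at every length $n$, or at all but finitely many lengths. This demands more than $I(f)$, yet it adds nothing. There is no conflict with Section 2, because the classes constructed there do not admit the corresponding stronger quotas. When every target has that many non-members, the machine can simulate the negative data by itself.

## 4. A Characterization

We now show that, apart from effectiveness, the hypothesis of Theorem 8 is necessary. We give the subsets of $\Sigma^*$ the product topology. To work *relative to* an oracle $Y$ means that machines are $Y$-computable and that the languages $W^Y_e$ replace the $W_e$.

We use two facts. The first is the theorem of Kechris, Louveau and Woodin [9, Theorem 21.22]. Let $A,B$ be disjoint subsets of a Polish space, with $A$ analytic, and suppose that no $F_\sigma$ set contains $A$ and is disjoint from $B$. Then there is a Cantor set $C\subseteq A\cup B$ in which $C\cap B$ is countable and dense. The second is the classical fact that any two countable dense subsets of the Cantor space are carried onto each other by a homeomorphism of that space.

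**THEOREM 10.** *Let $P,Q$ be Borel quotas. There is an oracle $Z$ such that, for every oracle $Y$ computing $Z$, the following are equivalent:*

1) *$P$ does not improve on $Q$ relative to $Y$;*
2) *$P\cap Q=F\cap Q$ for some $F_\sigma$ family $F$.*

*In particular, for $Q=I(0)$ and such $Y$, the quota $P$ adds power to inference from positive data if and only if it is not $F_\sigma$.*

**PROOF.** If 2) holds, choose $Z$ relative to which $F$ is effectively $F_\sigma$. The proof of Theorem 8 relativizes to every $Y$ computing $Z$, and gives 1).

Suppose that 2) fails. Apply the first fact to $A=P\cap Q$ and $B=Q-P$, then apply the second, and pass to complements. We obtain a continuous injection $\psi$ from the infinite binary sequences to languages such that every $\psi(x)$ admits $Q$, and $\psi(x)$ admits $P$ exactly when $x$ has infinitely many ones.

The range of $\psi$ is a Cantor set. So there are binary words $\tau_0,\tau_1,\dots$, none a prefix of another, each of which is a prefix of some member of the range. By continuity there are words $\alpha_e$ such that $\psi$ maps every extension of $\alpha_e$ to an extension of $\tau_e$. Let $Z$ compute these two sequences and the set of all pairs $(\alpha,\tau)$ such that $\psi$ maps every extension of $\alpha$ to an extension of $\tau$. Then $\psi(x)$ is uniformly computable from $x$ and $Z$.

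Let $Y$ compute $Z$. Let $x_e$ be $\alpha_e$ followed by the sequence whose $n$th bit is $1$ exactly when $W^Y_{e,n+1}\neq W^Y_{e,n}$. Put $S_e=\psi(x_e)$. This is an indexed family relative to $Y$, and it satisfies 1) and 2) of Lemma 3.

For 3), let $D\subseteq S_e$ be finite. By continuity, $D\subseteq\psi(x)$ for some $x$ with infinitely many ones, so $D$ admits $P$. Lemma 3, relativized to $Y$, shows that $P$ improves on $Q$. $\square$

The oracle cannot be omitted. Take the $S_e$ of Theorem 4 with $k=0$. Let $P$ consist of the cofinite sets and of all supersets of those $S_e^c$ for which $W_e$ is infinite. This quota is $F_\sigma$. All its members are infinite, while $S_e^c$ is finite when $W_e$ is. Hence Lemma 3 applies, and $P$ improves on $I(0)$ without an oracle.

## 5. Inference with One More Negative Datum

We return to the first question of [11], the value of a single negative datum. By Theorem 1, it has none when it is added to a fixed finite number of others. It can have value when it is added to infinitely many. Let
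$$Q=\{N\mid\ |N\cap\Sigma^{\le n}|\ge n\text{ for infinitely many }n\},$$
$$Q+1=\{N\cup\{w\}\mid N\in Q,\ w\notin N\}.$$
Thus $Q+1$ asks for just one further, arbitrary, negative datum in the whole presentation.

**THEOREM 11.** *The quota $Q+1$ improves on $Q$.*

**PROOF.** A set $N$ is in $Q+1$ exactly when $|N\cap\Sigma^{\le n}|\ge n+1$ for infinitely many $n$. Let $S_e$ contain no string shorter than $e$ and all strings of length $e$. Write $c_n=|S_e^c\cap\Sigma^{\le n}|$, so that $c_e\ge e$. For $n>e$, omit from $S_e$ the first $c_n-c_{n-1}$ strings of length $n$, where
$$c_n=\begin{cases}\max(c_{n-1},\,n+1)&\text{if }W_{e,n}\ne W_{e,n-1},\\ \max(c_{n-1},\,n)&\text{otherwise.}\end{cases}$$
This is possible because $c_n-c_{n-1}\le2$.

We have $c_n\ge n$ for all $n\ge e$, so $S_e$ admits $Q$. If $W_e$ is infinite, then $c_n\ge n+1$ infinitely often. If $W_e$ is finite, then $c_n=n$ for all large $n$. Every finite language admits $Q+1$. Apply Lemma 3. $\square$

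The questions of [11] thus have two answers. For indexed families admitting the quota, no amount of arbitrary negative data adds power (Theorem 7). Already for subclasses of indexed families, the amount makes a strict hierarchy (Theorems 4 and 5), and one datum can matter (Theorem 11). For behavioral inference, Theorems 6 and 8 give a hierarchy and a sufficient condition for its collapse. We do not know an exact condition corresponding to Theorem 10.
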